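# Nearly Minimax Adaptive Sampling for Selecting the Best of $k$ Noisy Normal Systems with Unknown Variances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how few observations are needed to select the best of $k$ independent normal systems with unknown, unequal variances. We give an adaptive, variance-updating procedure that selects a system within $\delta$ of the best with probability at least $1-\alpha$, in finite time and for all means and variances. Suppose that the best system leads by at least $\delta$, that all standard deviations are at least $4\delta$, and that the variance of the best is at most $M$ times the average of the others. Then the expected total sample size is at most $T[\log(1/\alpha)+C_M]$, where $T$ is the value of an explicit allocation problem and $C_M$ depends only on $M$. In the slippage configuration, every procedure with the same guarantee needs at least $T[\log(1/\alpha)-1]$. Under these conditions the minimax sample size is therefore determined up to a bounded change in $\log(1/\alpha)$, simultaneously for all $k$ and $\alpha$. There is no $\log k$ term and no $\log\log(1/\alpha)$ term.**

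## I. INTRODUCTION

A ranking-and-selection procedure samples $k$ simulated systems in order to find the one with the largest mean. In the indifference-zone formulation of [2], it must be correct with probability $1-\alpha$ whenever the best system leads by at least $\delta$. The hardest such case is the slippage configuration, in which every other system trails by exactly $\delta$.

The procedure KN of [11] samples all surviving systems equally, and [6] lets the sample sizes depend on the variances. Wu, Liu and Luo [17] use the means as well and choose the allocation that minimizes the planned total sample size. For the slippage configuration with best system 1, they obtain the square-root rule
$$n_j\propto\sigma_j^2\quad(j\ne1),\qquad n_1^2/\sigma_1^2=\sum_{j\ne1}n_j^2/\sigma_j^2 .$$
Their unknown-variance procedure UVAS updates its variance estimates continuously. They justify it asymptotically and ask for a finite-time guarantee. In [3] such a guarantee is obtained for adaptive rules by modifying Paulson's bound. These works leave open how small the total sample size can be.

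Two kinds of optimality results are known. The first keeps $k$ fixed and lets $\alpha\to0$. It includes [7] for a common known variance, and [5] and [8] for known and unknown variances without an indifference zone. These results identify the leading term. A bounded remainder is achieved in [12], for finitely many simple hypotheses. The second kind holds for all $k$ but loses a constant factor. It includes median elimination [4], knockout tournaments [18], the treatment of known unequal variances in [19], and the recent instance-wise bounds for unit variances in [1].

We obtain the exact leading constant, a bounded remainder and uniformity in $k$ together, with unknown variances. Our sample-size bound uses the following condition, in which $M\ge1$ is arbitrary and system 1 is the best:
$$\mu_1-\delta\ge\max_{j\ne1}\mu_j,\qquad \min_i\sigma_i\ge4\delta,\qquad \sigma_1^2\le\frac{M}{k-1}\sum_{j\ne1}\sigma_j^2. \tag{A}$$
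All the experiments in [17] satisfy (A) with $M=2$. The procedure is not told $M$.

The contributions are as follows.

1. We give a procedure that is valid in finite time for all means and variances (Theorem 1).
2. Under (A), its expected sample size is at most $T[\log(1/\alpha)+C_M]$ (Theorem 3). In the slippage configuration with the same variances, no valid procedure uses fewer than $T\log(1/(2.4\alpha))$ observations on average (Theorem 2).
3. For these variances the constant satisfies $T_0\le T\le T_0+k$ (Lemma 1), where
$$T_0=\frac1{2\delta^2}\Big(\sigma_1+\big(\textstyle\sum_{j\ne1}\sigma_j^2\big)^{1/2}\Big)^2$$
is the value of the square-root rule.

Several ingredients are borrowed. Guessing a candidate and then verifying it is the approach of [9]. The allocation problem uses the transportation cost of [8]. The test is an infimum, over the null hypothesis, of mixture martingales [15], a form studied in [14]. The main new step is the choice of mixture. A fixed smooth prior on the means and variances costs a multiple of $\log\log(1/\alpha)$. We instead concentrate the prior for each null distribution near the one slippage configuration for which that null is least favorable under the optimal allocation.

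Section II presents the procedure and its sampling rule. Section III constructs the test statistic. Section IV proves validity, Section V proves the sample-size bounds, and Section VI concludes.

## II. PROCEDURE

There are $k\ge2$ systems, and $0<\alpha<1/2$. The observations $X_{il}\sim N(\mu_i,\sigma_i^2)$, $\sigma_i>0$, are all independent. System $i$ is *good* if $\mu_i>\max_l\mu_l-\delta$. A procedure is *valid* if, for all means and variances, it stops almost surely and selects a good system with probability at least $1-\alpha$. Validity implies the indifference-zone guarantee.

We divide all observations by $2\delta$. From now on $\delta=1/2$, and the variances are $v_i=\sigma_i^2/(4\delta^2)$ in the original units. The second part of (A) becomes $v_i\ge4$.

The letters $C$ and $c$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The constants are absolute, except in Lemma 3 and Theorem 3, where they may depend on $M$.

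The first procedure is a subroutine that combines a knockout tournament [18] with grouping by variance [19]. Each call uses fresh observations. It relies on two-stage estimates [16]. To obtain an *$(\varepsilon,\gamma)$-estimate* of a system, put $d=\lceil2\log(2/\gamma)\rceil$ and compute the sample variance $S^2$ of $d+1$ new observations. Continue to $\max\{d+1,\lceil2dS^2/\varepsilon^2\rceil\}$ observations and return their mean.

PROCEDURE 1 (KNOCKOUT, $\mathrm{KO}(J,\gamma)$)

Step 1. *Setup.* If $J$ has one member, return it. Otherwise compute a sample variance $S_i^2$ from five observations of each $i\in J$. The level $\ell_i$ is the least power of two that is at least $\max\{1,S_i^2\}$. Systems with the same level form a class.

Step 2. *Comparison.* In each class, play rounds $t=1,2,\dots$ until one member remains. In round $t$, pair the remaining members, with a bye if necessary. Obtain a $(0.9^t/80,\ \gamma2^{-t-2})$-estimate of each paired member, and keep the one with the larger estimate.

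Step 3. *Stopping Rule.* Order the class winners by decreasing level. Obtain a $(1/8,\ \gamma2^{-h-1})$-estimate of the $h$th winner, and return the winner with the largest estimate.

The main procedure keeps one *main stream* of observations for each system, separate from those used by KO.

PROCEDURE 2 (VERIFIED ADAPTIVE SAMPLING (VAS))

Step 1. *Setup.* Put $\gamma=\alpha/3$, $L=\log(1/\gamma)$ and $m=\lceil L\rceil+1$. Let $S_i^2$ be the sample variance of the first $m$ observations in main stream $i$, and put $\hat v_i=\max\{3,S_i^2\}$ and $\hat V=\sum_i\hat v_i$. Extend stream $i$ to $m_i=\lceil L\hat v_i\rceil$ observations, and let $\bar X_i$ be their mean.

Step 2. *Candidate.* For $r=1,\dots,m$, let $g_r$ be the output of $\mathrm{KO}(\{1,\dots,k\},1/2)$, and put $J_r=\{j:\bar X_j\ge\bar X_{g_r}\}$. Run $\mathrm{KO}(J_r,\gamma)$, interrupting it if it would use more than $\hat V$ observations. If it returns $g_r$, accept $g=g_r$ and go to Step 3. If no candidate is accepted, go to Step 5.

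Step 3. *Comparison.* Compute the allocation $\hat a$ of Section II-A from the variances $\hat v$, with $g$ in the role of system 1. Extend stream $g$ to $n_g=\lceil L\hat a_g\rceil$ observations. For each $j\ne g$, extend stream $j$ through the sizes $n=m_j,\dots,\lceil2L\hat a_j\rceil$. Stop sampling $j$ and eliminate it as soon as
$$\Lambda_{gj}(n_g,n)\ge L+r\log2,$$
where $\Lambda$ is defined in Section III.

Step 4. *Stopping Rule.* Let $I$ be the set of systems not eliminated, including $g$. If $\mathrm{KO}(I,\gamma)$ returns $g$, stop and select $g$.

Step 5. *Fallback.* Select the output of $\mathrm{KO}(\{1,\dots,k\},\gamma)$.

### A. Sampling Rule

Let
$$\varphi_i(z)=\tfrac12\log(1+z^2/v_i).$$
This is the Kullback–Leibler divergence of $N(0,v_i)$ from $N(z,v_i+z^2)$. For $j$ to overtake system 1 by $\delta$ in the slippage configuration, the two means must move by a total of $2\delta=1$. This leads to the problem
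$$T=\min\Big\{\sum_ia_i:\ a\ge0,\ \ a_1\varphi_1(x)+a_j\varphi_j(1-x)\ge1\ \text{ for all } j\ne1,\ x\in[0,1]\Big\}. \tag{II.1}$$
Write $R^2=\sum_{j\ne1}v_j$, so that $T_0=2(\sqrt{v_1}+R)^2$, and write $\operatorname{logit}x=\log(x/(1-x))$.

*Lemma 1:* Let all $v_i\ge3$. There are unique $a_1,\dots,a_k>0$ and *shares* $x_2,\dots,x_k\in(0,1)$ such that
$$a_1\varphi_1(x_j)+a_j\varphi_j(1-x_j)=1,\qquad a_1\varphi_1'(x_j)=a_j\varphi_j'(1-x_j)\qquad(j\neq1), \tag{II.2}$$
$$\sum_{j\ne1}\frac{\varphi_1(x_j)}{\varphi_j(1-x_j)}=1. \tag{II.3}$$
They have the following properties.

(a) The vector $a$ solves (II.1). Moreover $T=\sum_{j\ne1}1/\varphi_j(1-x_j)$ and $T_0\le T\le T_0+k$.

(b) $a_i\ge2v_i$, $\ a_1\asymp v_1/x_j$, $\ a_j\asymp v_j/(1-x_j)$, and $x_j/(1-x_j)\asymp\sqrt{v_1}/R$.

(c) The partial derivatives of $\operatorname{logit}x_j$, $\log a_1$ and $\log a_j$ are $O(1)$ in $\log v_1$ and $\log v_j$, and $O(R^{-2})$ in every other $v_l$.

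(d) If $v_1\le R^2/2$, then all $x_j\le1/2$.

*Proof:* Put $u_i=1/v_i$, $\beta(w)=\log(1+w)/w$ and $B(w)=(1+w)\beta(w)$. On $[0,1/3]$,
$$\tfrac56\le\beta\le1\le B\le\tfrac76,\qquad -\tfrac12\le\beta'\le0\le B'\le\tfrac12 .$$
For $x\in[0,1]$ and $u,u'\in[0,1/3]$, write $y=1-x$, $w=ux^2$, $w'=u'y^2$, and define
$$\Omega(x,u,u')=x^2\beta(w)+\frac{xyB(w')}{1+w}.$$
Eliminating $a_j$ from (II.2) gives $\Omega(x_j,u_1,u_j)=2v_1/a_1$. Differentiation gives
$$\Omega_x=\frac{x(1-w')\beta(w')}{1+w}+\frac{y(1-w)B(w')}{(1+w)^2}.$$
Since $x^3y$ and $xy^3$ are at most $1/8$, we obtain
$$\tfrac38\le\Omega_x\le\tfrac76,\qquad-\tfrac23\le\Omega_u\le0,\qquad0\le\Omega_{u'}\le\tfrac1{16}. \tag{II.4}$$

Fix $j$ and write $x=x_j$. Each other share is determined by
$$\Omega(x_l,u_1,u_l)=\Omega(x,u_1,u_j). \tag{II.5}$$
The values of $\Omega$ at $x=0$ and $x=1$ do not depend on $u'$. By (II.4), $x_l$ is therefore a smooth function of $(x,u_1,u_j,u_l)$ on $[0,1]\times[0,1/3]^3$. It equals $x$ at both endpoints, and $\partial x_l/\partial x\asymp1$. So $x_l/x$ and $(1-x_l)/(1-x)$ are smooth and positive on this compact box, and
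$$\kappa_l:=\frac{\varphi_1(x_l)}{\varphi_l(1-x_l)}=\Big(\frac x{1-x}\Big)^2\frac{v_l}{v_1}\,\psi(x,u_1,u_j,u_l) \tag{II.6}$$
for a fixed smooth positive function $\psi$.

Put $F=\log\sum_{l\ne1}\kappa_l$. Because $\varphi_i'(z)/\varphi_i(z)\ge1/z$ on $(0,1]$,
$$\frac{\partial\log\kappa_l}{\partial x}\ge\frac{\partial x_l/\partial x}{x_l(1-x_l)}\ge\frac c{x(1-x)}. \tag{II.7}$$
Thus $F$ increases at rate at least $c$ in $\operatorname{logit}x$, and $F=0$ has exactly one root. This proves existence and uniqueness.

By (II.6), the derivatives of $F$ at fixed $x$ are $O(1)$ in $\log v_1$ and $\log v_j$, and $O(R^{-2})$ in the other $v_l$. The implicit function theorem gives (c) for $\operatorname{logit}x_j$. The rest of (c) and the order relations in (b) follow from (II.6) and
$$a_1=2v_1/\Omega,\qquad a_j=a_1\varphi_1'(x)/\varphi_j'(1-x),$$
since $\Omega/x$ is smooth and positive.

The left side of each constraint in (II.1) is convex in $x$, so (II.2) makes $a$ feasible. Taking $x=0$ and $x=1$ gives $a_i\ge2v_i$. For any feasible vector, divide constraint $j$ at $x_j$ by $\varphi_j(1-x_j)$ and sum over $j$. By (II.3), its total is at least $\sum_j1/\varphi_j(1-x_j)$, with equality for $a$.

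Replacing $\varphi_i(z)$ by its upper bound $z^2/(2v_i)$ turns the constraints into $v_1/a_1+v_j/a_j\le1/2$. This quadratic problem has value $T_0$, attained by the square-root rule $a^0$. Hence $T\ge T_0$. Conversely, $\varphi_i(z)\ge z^2/(2v_i+z^2)$ implies
$$(a_i^0+1)\varphi_i(z)\ge\min\{1,\ a_i^0z^2/(2v_i)\}.$$
So $(a^0_i+1)_i$ is feasible for (II.1), which completes (a).

Finally, (II.4) and (II.5) give $|x_l-x_j|\le1/18$. If some $x_j>1/2$, then all $x_l>4/9$, and $1=\sum_l\kappa_l\ge\frac{16}{25}\cdot\frac56\,R^2/v_1$. This is impossible when $v_1\le R^2/2$. ■

## III. CONSTRUCTION OF THE LIKELIHOOD RATIO PROCESS

For the pair $(1,j)$, the least favorable null distribution has variances $v_1+x_j^2$ and $v_j+(1-x_j)^2$. The next lemma shows that the share can be recovered stably from these null variances.

*Lemma 2:* Let $s_1,s_j\ge4$, and let $v_l\ge3$ for $l\ne1,j$. Exactly one $\xi\in(0,1)$ equals the share $x_j$ of the variance vector completed by
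$$v_1=s_1-\xi^2,\qquad v_j=s_j-(1-\xi)^2.$$
The partial derivatives of $\operatorname{logit}\xi$ are $O(1)$ in $\log s_1$ and $\log s_j$, and $O\big(1/(s_j+\sum_{l\ne1,j}v_l)\big)$ in each $v_l$.

*Proof:* Substitute $v_1=s_1-x^2$ and $v_j=s_j-(1-x)^2$ in $F$. Both are at least 3, and we must solve $F=0$. Now $u_1$ increases and $u_j$ decreases with $x$, each at rate at most $2/9$. For $l\ne1,j$, differentiating (II.5) and using (II.4) gives
$$\Omega_x(x_l,u_1,u_l)\,\frac{dx_l}{dx}\ge\frac38-\frac29\Big(\frac23+\frac1{16}\Big)>\frac15 .$$
The direct effects of increasing $u_1$ and decreasing $u_j$ can only increase the ratios $\kappa_l$, including $\kappa_j$. So (II.7) holds for the total derivative in $x$. The argument of Lemma 1 now applies, since $s_i\asymp v_i$ for $i=1,j$. ■

We can now define the statistic for a candidate $g$ and a system $j$. A *null point* is a vector $\theta=(\nu_g,\nu_j,s_g,s_j)$ of two means and two variances with $\nu_j\ge\nu_g+\delta$. Put $s_i^+=\max\{s_i,4\}$. Apply Lemma 2, with $g$ as system 1, to $s_g^+$, $s_j^+$ and the first-stage estimates $\hat v_l$, $l\ne g,j$. Write $\xi_g=\xi$ and $\xi_j=1-\xi$.

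Under the prior $\pi_\theta$, the following four parameters are independent and have Cauchy distributions.

| Parameter | Center | Scale |
|---|---|---|
| mean of $g$ | $\nu_g+\xi_g$ | $\sqrt{\xi_g/L}$ |
| mean of $j$ | $\nu_j-\xi_j$ | $\sqrt{\xi_j/L}$ |
| log-variance of $i\in\{g,j\}$ | $\log(s_i^+-\xi_i^2)$ | $\sqrt{\xi_i/(Ls_i^+)}$ |

Let $f_\vartheta$ be the joint density, under parameter $\vartheta$, of the first $n_g$ and $n_j$ observations in the two main streams. Define
$$Z_\theta(n_g,n_j)=\int\frac{f_\vartheta}{f_\theta}\,\pi_\theta(d\vartheta),\qquad\Lambda_{gj}(n_g,n_j)=\inf_\theta\log Z_\theta(n_g,n_j),$$
where the infimum is over null points. The pair's data enter through its sample sizes and its current sample means and variances.

We next show that $\Lambda$ is almost as large as a log-likelihood ratio that knows all the parameters. Assume (A), take $g=1$ and fix $j\neq1$. Let $a$ and $x_j$ be computed from the true variances. For $i\in\{1,j\}$ put
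$$z_1=x_j,\quad z_j=1-x_j,\quad s_i^*=v_i+z_i^2,\quad n_i^*=La_i,\quad p_i=n_i^*/v_i,\quad I_i=\varphi_i(z_i).$$
Lemma 1 and (A) give $z_j\asymp1$, and
$$n_i^*\ge8L,\qquad p_i\asymp L/z_i,\qquad n_1^*I_1+n_j^*I_j=L,\qquad n_j^*I_j\asymp L. \tag{III.1}$$
By (II.2), the number $\lambda=n_i^*z_i/s_i^*$ is the same for both systems, and $\lambda\asymp L$.

Center the data by $A_{1l}=\mu_1-X_{1l}$ and $A_{jl}=X_{jl}-\mu_j$. Let $W_i(n)$ be the log-likelihood ratio of $N(0,v_i)$ against $N(z_i,s_i^*)$ for $A_{i1},\dots,A_{in}$. Its increments are
$$I_i-\frac{z_i}{s_i^*}A_{il}-\frac{z_i^2}{2s_i^*}\Big(\frac{A_{il}^2}{v_i}-1\Big), \tag{III.2}$$
with mean $I_i$ and variance at most $2I_i$.

Let $\bar A_i$ and $\overline{A_i^2}$ be the averages of the first $n$ values of $A_{il}$ and $A_{il}^2$. With $\epsilon_l=\hat v_l/v_l-1$, define
$$\Delta_i(n)=n_i^*\Big[\frac{\bar A_i^2}{v_i}+\Big(\frac{\overline{A_i^2}}{v_i}-1\Big)^2\Big],\qquad\bar\epsilon=|\epsilon_1|+|\epsilon_j|+\sum_{l\ne1}\frac{v_l}{R^2}|\epsilon_l|.$$

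*Lemma 3:* Assume (A). There are $L_0$, $c_0$ and $C$, depending only on $M$, with the following property. Suppose that $L\ge L_0$, that $1\le H\le c_0L$, and that
$$L\bar\epsilon^2\le H,\qquad\Delta_i(n_i)\le H,\qquad L(n_i/n_i^*-1)^2\le H\qquad(i=1,j).$$
Then $\Lambda_{1j}(n_1,n_j)\ge W_1(n_1)+W_j(n_j)-CH$.

*Proof:* Transform the null means in the same way as the data. Every null point then satisfies $\nu_1+\nu_j\ge\delta+\mu_1-\mu_j\ge1$, and the prior means are centered at $\nu_i-\xi_i$. Fix such a point $\theta$, and write $W=W_1(n_1)+W_j(n_j)$. Sums are over $i\in\{1,j\}$.

Let $\tilde v_i=\overline{A_i^2}-\bar A_i^2$ and $q_i(\nu)=\tilde v_i+(\nu-\bar A_i)^2$. The hypotheses give
$$|\bar A_i|\le\sqrt{H/p_i},\qquad\Big|\frac{\tilde v_i}{v_i}-1\Big|+\Big|\frac{q_i(z_i)}{s_i^*}-1\Big|\le C\sqrt{H/n_i^*}. \tag{III.3}$$
For small $c_0$ we therefore have $|\bar A_i|\le0.2$, $\ 3\le\tilde v_i\asymp v_i$, and $n_i\asymp n_i^*$.

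*1) Growth of the likelihood ratio.* Let $\Phi(\theta)=\log(\max_\vartheta f_\vartheta/f_\theta)$. With $\rho(x)=x-1-\log x$,
$$\Phi(\theta)=\sum\Big[G_i(\nu_i)+\frac{n_i}2\rho\Big(\frac{q_i(\nu_i)}{s_i}\Big)\Big],\qquad G_i(\nu)=\frac{n_i}2\log\frac{q_i(\nu)}{\tilde v_i}.$$
At the point $(z,s^*)$ we have $\Phi\ge W$. Hence (III.3) gives $\sum G_i(z_i)\ge W-CH$.

Let $\bar\nu_i$ be the point of $[-0.2,1.2]$ nearest to $\nu_i$. Then $\bar\nu_1+\bar\nu_j\ge1=z_1+z_j$ and $G_i(\nu_i)\ge G_i(\bar\nu_i)$. On this interval $(\nu-\bar A_i)^2<2$, so $G_i''\ge cp_i$. Also,
$$G_i'(z_i)=\frac{n_i(z_i-\bar A_i)}{q_i(z_i)}=\lambda+O\big(\sqrt{p_iH}\big).$$
In the Taylor expansion of $\sum G_i(\bar\nu_i)$ about $z$, the term $\lambda\sum(\bar\nu_i-z_i)$ is nonnegative. Half of the quadratic term absorbs the remaining linear terms at a cost of $CH$. Therefore
$$\Phi(\theta)\ge W-CH+Q, \tag{III.4}$$
where $Q$ is the following sum of nonnegative terms:
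$$Q=\sum\Big[cp_i(\bar\nu_i-z_i)^2+\frac{n_i}2\log\frac{q_i(\nu_i)}{q_i(\bar\nu_i)}+\frac{n_i}2\rho\Big(\frac{q_i(\nu_i)}{s_i}\Big)\Big].$$

*2) Distance from $(z,s^*)$.* Put $Y=H+Q$ and $\tau_i=|\log(s_i/s_i^*)|$. The three terms of $Q$, together with (III.3) and $\rho(e^t)\ge c\min\{t^2,|t|\}$, give
$$\Big|\log\frac{q_i(\bar\nu_i)}{s_i^*}\Big|\le C\sqrt{\frac Y{n_i}},\qquad\log\frac{q_i(\nu_i)}{q_i(\bar\nu_i)}\le\frac{2Y}{n_i},\qquad\Big|\log\frac{q_i(\nu_i)}{s_i}\Big|\le C\Big(\sqrt{\frac Y{n_i}}+\frac Y{n_i}\Big).$$
Moreover $(\nu_i-\bar\nu_i)^2\le q_i(\nu_i)-q_i(\bar\nu_i)\le Cv_i(e^{2Y/n_i}-1)$. It follows that
$$\sqrt{n_i}\,\tau_i\le CY,\qquad\tau_i\le C+CY/L,\qquad\sqrt{p_i}\,|\nu_i-z_i|\le CYe^{CY/L}. \tag{III.5}$$

If Lemma 2 is applied to $s^*$ and the true $v_l$, its solution is $z_1$. With $\tau=\tau_1+\tau_j+\bar\epsilon$, that lemma thus gives $|\log(\xi_i/z_i)|\le C\tau$. Since $\sqrt{p_i}\,z_i\le C\sqrt L$ and $\sqrt L\,\tau\le CY$,
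$$\sqrt{p_i}\,|\xi_i-z_i|\le C\sqrt L\,\tau e^{C\tau}\le CYe^{CY/L}. \tag{III.6}$$

*3) Prior mass.* Consider the box of parameters whose means are within $\sqrt{\tilde v_i/n_i}$ of $\bar A_i$ and whose log-variances are within $n_i^{-1/2}$ of $\log\tilde v_i$. On this box the log-likelihood is within 4 of its maximum. Hence
$$\log Z_\theta\ge\Phi(\theta)-4+\log\pi_\theta(\text{box}).$$

Take an interval of half-width $w$ whose midpoint is at distance $Dw$ from the center of a Cauchy law of scale $h$. Its probability is at least
$$\frac{\min\{w/h,\ h/w\}}{\pi(1+D)^2}.$$
For each of the four sides of the box, (III.1) gives $|\log(w/h)|\le C+C\tau$. The distances to the prior centers satisfy
$$|\bar A_i-\nu_i+\xi_i|\le|\bar A_i|+|\nu_i-z_i|+|\xi_i-z_i|,$$
$$\big|\log\tilde v_i-\log(s_i^+-\xi_i^2)\big|\le C\big(\sqrt{H/n_i}+\tau_i+|\xi_i-z_i|/v_i\big).$$
The second bound uses $s_i^*-z_i^2=v_i$ and $s_i^*\ge4$. By (III.3), (III.5) and (III.6), each $D$ is at most $CYe^{CY/L}$. For $L\ge L_0$, therefore,
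$$-\log\pi_\theta(\text{box})\le C+C\log Y+CY/L\le C'+Y .$$
Together with (III.4), this gives $\log Z_\theta\ge W-CH$, uniformly in $\theta$. ■

## IV. STATISTICAL VALIDITY

*Lemma 4:* Let $0<\gamma\le1/2$. With probability at least $1-\gamma$, $\mathrm{KO}(J,\gamma)$ returns a system whose mean exceeds $\max_{i\in J}\mu_i-\delta$. Its expected sample size is at most $C\log(2/\gamma)\sum_{i\in J}(1+v_i)$.

*Proof:* Given $S^2$, an $(\varepsilon,\gamma)$-estimate based on $n$ observations is $N(\mu_i,v_i/n)$. Its error exceeds $\varepsilon$ with probability at most $2\mathrm Ee^{-\chi_d^2}=2\cdot3^{-d/2}\le\gamma$. Its expected cost is at most $C(1+v_i/\varepsilon^2)\log(2/\gamma)$.

Consider a class that contains a best member of $J$. In each round, follow the match of its best remaining member. Except with probability $\gamma/2$, all estimates in these matches are accurate. The class winner then trails the best by at most $\sum_t2\cdot0.9^t/80<1/4$. Except with probability $\gamma/2$, Step 3 loses at most another $1/4$. This proves the first claim.

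For the cost, put $c_i=1+v_i$. Since $\mathrm E[v_i/S_i^2]=2$, we have $\mathrm E[\ell_i+c_i^2/\ell_i]\le5c_i$. In a class of size $n$, at most $n2^{2-t}$ members play in round $t$. By the Cauchy–Schwarz inequality, their values $c_i$ sum to at most $2^{-t/2}\sum(\ell_i+c_i^2/\ell_i)$, where this sum is over the class. The cost per unit of $c_i$ in round $t$ is at most $Ct\,0.81^{-t}\log(2/\gamma)$. The resulting series converges because $2^{-1/2}<0.81$.

If $i$ is the $h$th class winner, its expected cost in Step 3 is at most $Chc_i\log(2/\gamma)$, and $2hc_i\le h^2\ell_i+c_i^2/\ell_i$. The winners' levels decrease geometrically, so the terms $h^2\ell_i$ sum to at most $C\max_i\ell_i$. Taking expectations finishes the proof. ■

*Theorem 1:* Let $k\ge2$ and $0<\alpha<1/2$, and let the systems be independent and normal with arbitrary means and positive variances. Then VAS stops almost surely and selects a good system with probability at least $1-\alpha$.

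*Proof:* Every step uses finitely many observations. Fix a best system $i^*$. If the selection is not good, one of the following events occurs.

1. The call to KO in Step 5 fails.
2. System $i^*$ belongs to $I$, and the call in Step 4 fails.
3. A candidate that is not good eliminates $i^*$.

By Lemma 4, each of the first two events has probability at most $\gamma$.

For the third, regard $g_1,g_2,\dots$ as generated in advance. They are independent of the main streams. Fix $r$, and condition on $g_r=g$, where $g$ is not good. Condition also on the first $m$ observations of all systems other than $g$ and $i^*$. The true parameter $\theta$ of the pair is then a null point, and $\pi_\theta$ is a fixed probability measure.

Read the first $m$ observations of both streams. These determine $n_g\ge m$. Then read stream $g$ up to $n_g$, and finally read the rest of stream $i^*$. In this order $Z_\theta$ is a nonnegative martingale with mean one. Since $\Lambda_{gi^*}\le\log Z_\theta$, the maximal inequality gives
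$$\Pr\Big\{\Lambda_{gi^*}(n_g,n)\ge L+r\log2\ \text{ for some } n\ge m\Big\}\le\gamma2^{-r}.$$
Summing over $r$ bounds the probability of the third event by $\gamma$. The total is $3\gamma=\alpha$. ■

## V. SAMPLE SIZE

Let $N$ be the total number of observations, including those used by KO.

### A. Lower Bound

We use the standard change-of-measure inequality ([10], Lemma 1). Suppose that a procedure stops almost surely. Suppose also that an event determined at stopping has probability at least $1-\alpha$ under $P$ and at most $\alpha$ under $P'$. If $N_i$ is the sample size of system $i$, then
$$\sum_i\mathrm E_P[N_i]\,\mathrm{KL}(P_i,P_i')\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\log\frac1{2.4\alpha}. \tag{V.1}$$

*Theorem 2:* Let all $v_i\ge3$, and let $\mu_j=\mu_1-\delta$ for all $j\ne1$. Every valid procedure satisfies
$$\mathrm E[N]\ge T\log\frac1{2.4\alpha}.$$
If $v_1\le R^2/2$, the same bound holds for every procedure that has only the indifference-zone guarantee, for all variances.

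*Proof:* For each $j\ne1$, lower the mean of system 1 by $x_j$ and raise that of system $j$ by $1-x_j$. Change their variances to $v_1+x_j^2$ and $v_j+(1-x_j)^2$. System $j$ now leads system 1 by $\delta$, so system 1 is not good. Applying (V.1) to the event that system 1 is selected gives
$$\mathrm E[N_1]\varphi_1(x_j)+\mathrm E[N_j]\varphi_j(1-x_j)\ge\log\frac1{2.4\alpha}.$$
Divide by $\varphi_j(1-x_j)$, sum over $j$, and use (II.3) and Lemma 1(a).

If $v_1\le R^2/2$, Lemma 1(d) gives $1-x_j\ge\delta$. In the changed configuration, $j$ then leads every other system by at least $\delta$, so the indifference-zone guarantee suffices. ■

### B. The Effectiveness of VAS

We use Lorden's inequality [13]. For a random walk with increments distributed as $U$, where $\mathrm EU>0$, the expected overshoot of any nonnegative level is at most $\mathrm E[U^2]/\mathrm EU$.

*Theorem 3:* For each $M\ge1$ there is a constant $C_M$ with the following property. For all $k\ge2$, all $0<\alpha<1/2$, and all means and variances that satisfy (A), VAS has
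$$\mathrm E[N]\le T\big[\log(1/\alpha)+C_M\big].$$

*Proof:* Put $V=\sum_iv_i$. Lemma 1(a) gives $T\asymp V$, and (A) gives
$$\sum_{j\ne1}(v_j+v_1)\le CV. \tag{V.2}$$
It is enough to show that $\mathrm E[N]\le TL+CV$.

Whatever the candidate, the main streams use at most $CL\hat V$ observations, and $\mathrm E[\hat V^2]\le CV^2$. Given the past, one pass through Step 2 costs at most $CV+\hat V$ in expectation, and Steps 4 and 5 cost at most $CLV$. Hence $\mathrm E[N]\le CLV$, and we may assume that $L$ exceeds any constant depending on $M$.

*1) The candidate.* Let $r^*$ be the first $r$ with $g_r=1$ in the sequence generated in advance. It is independent of the main streams, and $\Pr\{r^*>r\}\le2^{-r}$ by Lemma 4. Let $\mathcal A$ be the event that Step 2 accepts $g_{r^*}$ at pass $r^*$.

Conditioning on $S_i^2$ gives
$$\Pr\{|\bar X_i-\mu_i|\ge1/4\}\le2\,\mathrm E\exp\{-LS_i^2/(32v_i)\}\le2e^{-cL}.$$
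A guess $g_r\ne1$ is accepted only if $1\notin J_r$ or $\mathrm{KO}(J_r,\gamma)$ fails. This has probability at most $Ce^{-cL}$.

Suppose that $g_r=1$. The check is free when $J_r=\{1\}$. Without interruption, its expected cost is therefore at most
$$CL\sum_{j\ne1}(v_j+v_1)\Pr\{\bar X_j\ge\bar X_1\}\le CVe^{-cL}.$$
An interruption requires that this cost exceed $V/2$ or that $\hat V<V/2$. Since $\|\epsilon_i\|_6\le CL^{-1/2}$, Minkowski's and Markov's inequalities bound the probability of the latter by $CL^{-3}$. There are at most $m$ passes, so
$$\Pr(\mathcal A^c)\le CL^{-3}.$$

Pass $r\le m$ is made with probability at most $2^{1-r}+CL^{-3}$. By the Cauchy–Schwarz inequality, the expected cost of Step 2 is at most $CV$. The expected cost of the other steps on $\mathcal A^c$ is also at most $CV$.

*2) A bound on each elimination time.* We now study the main streams with candidate 1 and threshold $L+r^*\log2$. The variables below are defined whether or not $\mathcal A$ occurs.

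Fix $j\ne1$ and use the notation of Section III. Let $\mathcal N_i$ be the set of integers in $[n_i^*/2,\,2n_i^*]$. All of them are at least $m$. Put
$$\eta_j=1+r^*+L\bar\epsilon^2+\max_{n\in\mathcal N_1}\Delta_1(n)+\max_{n\in\mathcal N_j}\Delta_j(n).$$
Doob's $L^6$ inequality and the moment bound on the $\epsilon_l$ give $\mathrm E[\eta_j^3]\le C$.

Let $n^\circ$ be the point of $\mathcal N_1$ nearest to $n_1=\lceil L\hat a_1\rceil$. It does not depend on $j$. By Lemma 1(c), $|\log(\hat a_i/a_i)|\le C\bar\epsilon$ for $i=1,j$ whenever $\bar\epsilon\le1/2$. Hence, always,
$$|n^\circ/n_1^*-1|\le C\sqrt{\eta_j/L}.$$
By (III.2), $|W_i(n)-nI_i|\le C\sqrt{L\eta_j}$ for $n\in\mathcal N_i$. Put $b=L+r^*\log2-W_1(n^\circ)$. Using (III.1), we obtain
$$\big|W_j(n)-b-(n-n_j^*)I_j\big|\le C\sqrt{L\eta_j}+\eta_j\qquad(n\in\mathcal N_j). \tag{V.3}$$

For $h\ge0$ define
$$t_j(h)=\min\{n\ge n_j^*/2:\ W_j(n)\ge b+h\}.$$
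We choose a large constant $K\geq1$ and then a small constant $c_1\le K^{-2}$. Let $\mathcal G_j=\{\eta_j\le c_1L\}$ and $t_j=t_j(K\eta_j)$.

On $\mathcal G_j$ we have $K\eta_j\le\sqrt{L\eta_j}$. Since $n_j^*I_j\asymp L$, (V.3) gives
$$|t_j/n_j^*-1|\le C\sqrt{\eta_j/L},$$
with $C$ independent of $K$. For small $c_1$ we also have $n_1=n^\circ$ on $\mathcal G_j$. Because $a_j\ge2v_j$, we further have $m_j\le t_j\le2L\hat a_j$.

Lemma 3 now applies with $H=C\eta_j$ and yields
$$\Lambda_{1j}(n_1,t_j)\ge L+r^*\log2+(K-C')\eta_j,$$
where $C'$ does not depend on $K$. Take $K\ge C'$. Then, on $\mathcal A\cap\mathcal G_j$, system $j$ is eliminated after at most $t_j$ observations of its main stream. Also, $\Pr(\mathcal G_j^c)\le CL^{-3}$.

*3) The expected elimination time.* The first-stage data determine $n^\circ\ge m$. Wald's identity therefore gives
$$\mathrm E[b]\le L+C-I_1\mathrm E[n^\circ].$$
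The level $b$ depends on stream $j$ only through its first $m$ observations. Thus $t_j(h)$ is a stopping time for $W_j$, given $r^*$ and the other streams.

Let $n'=\min\mathcal N_j$. By (V.3), $W_j(n')-b\le-cL+U$, where $U\geq0$ and $\mathrm E[U^2]\le CL$. Hence $\mathrm E(W_j(n')-b)^+\le\mathrm E[U^2]/(4cL)\le C$. Wald's identity and Lorden's inequality, applied from time $n'$, give
$$I_j\,\mathrm E[t_j(0)]\le\mathrm E[b]+C.$$

The variable $\eta_j$ depends on the future of stream $j$, so we treat the additional height separately. For an integer $h\ge1$, the difference $t_j(h)-t_j(h-1)$ is stochastically at most the time that $W_j$ needs to rise by 1. The normal formula for the Hellinger affinity gives
$$\Pr\{W_j(n)<1\}\le e^{1/2}\,\mathrm Ee^{-W_j(n)/2}\le\exp\Big\{\frac12-\frac{nz_j^2}{4(v_j+s_j^*)}\Big\}\le Ce^{-cnI_j}.$$
So $\|t_j(h)-t_j(h-1)\|_2\le C/I_j$. By the Cauchy–Schwarz inequality and $\mathrm E[\eta_j^3]\le C$,
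$$\mathrm E[t_j-t_j(0)]\le\frac C{I_j}\sum_{h\ge1}\Pr\{K\eta_j>h-1\}^{1/2}\le\frac C{I_j}.$$
We have shown that
$$\mathrm E[t_j]\le\frac{L+C-\varphi_1(x_j)\,\mathrm E[n^\circ]}{\varphi_j(1-x_j)}.$$
Sum over $j$ and add $\mathrm E[n^\circ]$. By (II.3), the terms in $\mathrm E[n^\circ]$ cancel exactly, and Lemma 1(a) gives
$$\mathrm E\Big[n^\circ+\sum_{j\ne1}t_j\Big]\le T(L+C). \tag{V.4}$$

*4) The remaining costs on $\mathcal A$.* Lemma 1(b) gives $\hat a_j\le C(\hat v_j+\hat v_1)$. On $\mathcal G_j^c$, stream $j$ therefore uses at most $CL(\hat v_j+\hat v_1)$ observations. By the Cauchy–Schwarz inequality and (V.2), these costs have total expectation at most $CV$. In the same way, $\mathrm E[n_1;\,n_1\ne n^\circ]\le CV$.

Step 4 is free when $I=\{1\}$, so its expected cost is at most
$$CL\sum_{j\ne1}(v_j+v_1)\Pr(\mathcal G_j^c)\le CV.$$
It fails to return system 1 with probability at most $\gamma$. Step 5 thus costs at most $C\gamma LV\le CV$ in expectation. Adding these bounds and those of part 1 to (V.4) proves the theorem. ■

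*Remark 1:* Fix variances that satisfy (A). For each valid procedure, take the largest value of $\mathrm E[N]$ over all means for which system 1 leads by at least $\delta$. Let $N^*$ be the infimum of this value over valid procedures. Theorems 1–3 give
$$-1\le\frac{N^*}T-\log\frac1\alpha\le C_M\qquad\text{for all }k\ge2\text{ and }0<\alpha<\tfrac12 .$$
The upper bound is attained by one procedure for all these variance vectors.

## VI. CONCLUSION

VAS uses sample means and sample variances to direct its sampling, updates the variances in its test, and is valid in finite time. Under (A), its worst-case sample size is the smallest possible up to a bounded change in $\log(1/\alpha)$. The optimal constant exceeds that of the square-root rule of [17] by at most $k$.

The result has limits. We have not evaluated $C_M$, so at conventional values of $\alpha$ the theorem certifies only a constant factor. VAS requires numerical integration and minimization, and we report no experiments. It is a different procedure from UVAS, about whose validity we make no claim. Its optimality concerns the worst case, not each configuration of means. Removing the two variance restrictions in (A), and allowing common random numbers, remain open.

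## REFERENCES

[1] Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

[2] Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *The Annals of Mathematical Statistics*, 25:16–39.

[3] Cheng, Z., Luo, J., and Wu, R. (2023). On the finite-sample statistical validity of adaptive fully sequential procedures. *European Journal of Operational Research*, 307:266–278.

[4] Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

[5] Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*.

[6] Hong, L. J. (2006). Fully sequential indifference-zone selection procedures with variance-dependent sampling. *Naval Research Logistics*, 53:464–476.

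[7] Jennison, C., Johnstone, I. M., and Turnbull, B. W. (1982). Asymptotically optimal procedures for sequential adaptive selection of the best of several normal means. In *Statistical Decision Theory and Related Topics III*, 2:55–86.

[8] Jourdan, M., Degenne, R., and Kaufmann, E. (2023). Dealing with unknown variances in best-arm identification. In *Algorithmic Learning Theory*. arXiv:2210.00974.

[9] Karnin, Z. S. (2016). Verification based solution for structured MAB problems. In *Advances in Neural Information Processing Systems*, 29.

[10] Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17:1–42.

[11] Kim, S.-H. and Nelson, B. L. (2001). A fully sequential procedure for indifference-zone selection in simulation. *ACM Transactions on Modeling and Computer Simulation*, 11:251–273.

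[12] Lalley, S. P. and Lorden, G. (1986). A control problem arising in the sequential design of experiments. *The Annals of Probability*, 14:136–172.

[13] Lorden, G. (1970). On excess over the boundary. *The Annals of Mathematical Statistics*, 41:520–527.

[14] Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

[15] Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics*, 41:1397–1409.

[16] Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *The Annals of Mathematical Statistics*, 16:243–258.

[17] Wu, R., Liu, S., and Luo, J. Adaptive sampling rule for ranking-and-selection problem.

[18] Zhong, Y. and Hong, L. J. (2022). Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Operations Research*, 70:432–453.

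[19] Zhou, R. and Tian, C. (2022). Approximate top-$m$ arm identification with heterogeneous reward variances. In *International Conference on Artificial Intelligence and Statistics*.
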